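# EVENTUAL OPENNESS AND THE EXISTENCE OF EFFICIENT SOLUTIONS IN INFINITE HORIZON OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study deterministic, discrete-time, infinite horizon optimization with compact state and action spaces and continuous, time-varying data. A strategy is *efficient* if it reaches each of its states at least cost. Schochetman and Smith proved that the efficient strategies form a non-empty compact set if the map from decisions to states is open for infinitely many horizons. We introduce a strictly weaker condition, *eventual openness*. It holds if and only if, for all continuous costs, the efficient set is non-empty, compact, and the limit of its finite horizon counterparts. If no non-empty open set of strategies is sent to a single non-isolated state, it is necessary even for the efficient set to be closed for all continuous costs. For existence alone, it suffices that the condition hold from some period on, and only on a compact family of states closed under taking predecessors. As an application, we determine exactly which data guarantee an efficient solution, for all continuous costs, in a capacitated production planning model with lost sales.

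*Key words and phrases.* Optimal control, efficient solutions, open mappings, production planning.

## 1. Introduction

When decisions are made over an unbounded sequence of periods, every feasible strategy may have infinite total cost, and another criterion of optimality is needed [2]. One such criterion is *efficiency*, which goes back to the finite optimality of Halkin [5]. It asks that each initial segment of a strategy be a cheapest way to reach the state in which that segment ends. Under reachability conditions, efficient strategies are also average optimal [8, 10].

Efficient strategies exist when the action sets are finite [7, 8]. For compact action spaces, the closest earlier result is that of Schochetman and Smith [9, Theorem 3.5]; see also [10]. Let $\sigma_N$ send a feasible $N$-period strategy to its final state. They show that if $\sigma_N$ is open for infinitely many $N$, then the efficient set is non-empty and compact. They also obtain it as the limit of the finite horizon efficient sets, which justifies approximation by forward dynamic programming. Exel and Lopes [3, Section 11] observe a parallel existence result for ground states of open equivalence relations.

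Some hypothesis on the dynamics is needed, since efficient strategies can fail to exist (Example 3.1). Openness, however, is restrictive. It fails, for instance, when inventory is truncated at zero because unmet demand is lost. In this paper we replace it by *eventual openness*. Informally, a trajectory that follows a given strategy closely enough over a suitable late stretch must end in a state that can be reached from the start while staying near that strategy. The stretch may depend on the strategy and on the required accuracy. Within the compact, continuous model of [9], we prove the following.

- Eventual openness is **necessary and sufficient** for the conclusions of [9] (existence, compactness and convergence) to hold for all continuous costs (Theorem 3.6). For systems that do not collapse open sets of strategies onto non-isolated states, it is also necessary for compactness alone.
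- Existence by itself requires the condition only on a subsystem, which may begin in any period (Theorem 3.7).
- For a single-product model with lost sales, positive demands and capacities bounded away from zero, the hypothesis of Theorem 3.7 is necessary as well as sufficient for existence under all continuous costs. It reduces to an explicit test on the data (Theorem 4.2).

We do not characterize existence alone for arbitrary systems. No convexity or differentiability is assumed in the general results.

Section 2 describes the model. Section 3 contains the general theorems, and Section 4 treats production planning.

## 2. Problem Formulation

We work in the model of [9]. For each period $j=1,2,\ldots$ we are given:

- a compact metric space $S_j$ of states ending period $j$, with $S_0=\{s_0\}$;
- a compact metric space $Y_j$ of actions, and a non-empty feasible set $Y_j(s)\subseteq Y_j$ for each $s\in S_{j-1}$;
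- the set $D_j=\{(s,q): s\in S_{j-1},\ q\in Y_j(s)\}$, assumed compact, with metric $\rho_j$;
- a continuous transition function $f_j$ from $D_j$ onto $S_j$;
- a continuous cost function $c_j:D_j\to\mathbb R$.

The data other than the costs form the *system*. We call the elements of $D_j$ *arcs*. An arc $e=(s,q)$ leads from $\pi_j(e)=s$ to $f_j(e)$.

For $0\le k<M\le\infty$, a *$(k,M)$-path* is a sequence of arcs $w_j\in D_j$, $k<j\le M$, each beginning where the previous one ends. Its states are $s_k(w)=\pi_{k+1}(w_{k+1})$ and $s_j(w)=f_j(w_j)$ for $j>k$. Since $\pi_j$ and $f_j$ are onto, each finite path can be extended backward to $s_0$ and forward indefinitely.

Actions determine states continuously. We may therefore identify the feasible $N$-period strategies with the set $F_N$ of $(0,N)$-paths, and the feasible infinite horizon strategies with the set $X$ of $(0,\infty)$-paths. Thus $x_j$ denotes an arc, that is, a state together with an action. These sets are compact and metrizable in the product topology, and we fix a metric on $X$. The map $\sigma_N:F_N\to S_N$ is given by $\sigma_N(x)=s_N(x)$.

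Put
$$C_{k,M}(w)=\sum_{j=k+1}^M c_j(w_j),\qquad C_M=C_{0,M},\qquad Q_N(s)=\min\{C_N(x):x\in F_N,\ \sigma_N(x)=s\},$$
with $C_0=Q_0=0$.

**2.1 Lemma.** *Each $Q_N$ is bounded and lower semi-continuous, and for $N\ge1$,*
$$Q_N(t)=\min\{Q_{N-1}(\pi_N(e))+c_N(e): f_N(e)=t\}.$$

*Proof.* The function $C_N$ is bounded. If $s^n\to s$, every cluster point of optimal paths to the $s^n$ is a path to $s$, so $Q_N(s)\le\liminf_n Q_N(s^n)$. The recursion follows by splitting off the last arc. □

## 3. Existence of Efficient Optima

For $x\in X$, let
$$E_N(x)=\{y\in X: y_j=x_j,\ \forall j>N\}.$$
This compact set consists of the strategies that reach $s_N(x)$ and then continue as $x$ does.

**Efficiency.** Let $X_N^e$ be the set of $x\in X$ that minimize $C_N$ over $E_N(x)$, or equivalently satisfy $C_N(x)=Q_N(s_N(x))$. The set of *efficient* strategies is $X^e=\bigcap_N X_N^e$.

The sets $X_N^e$ are non-empty, and they decrease because $E_N(x)\subseteq E_{N+1}(x)$. In [9], arbitrary actions are allowed after period $N$ in $X_N^e$, which makes no difference to limits as $N\to\infty$.

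The intersection $X^e$ can be empty. The following example is in the spirit of Gale's cake-eating problem [4], in which it always pays to postpone.

**3.1 Example.** For $j\ge1$, let $S_j$ be the circle obtained from $[0,1]$ by identifying $0$ and $1$. The first action selects $s_1$ at no cost. Afterwards there is only one action, with
$$f_j(s)=\max\{0,2s-1\},\qquad c_j(s)=1-s(1-s).$$
The strategy starting from $s_1\in[0,1)$ reaches $0$ in finite time and stays there. The strategy starting from $s'=(1+s_1)/2$ visits the same states one period later. For large $N$ both end at $0$, and the second is cheaper by $s'(1-s')>0$. Hence $X^e=\emptyset$.

We now state our condition. A *subsystem from period $k\ge 0$* is a sequence $Z=(Z_j)_{j\ge k}$ of non-empty compact sets $Z_j\subseteq S_j$ such that
$$f_j(e)\in Z_j\ \Longrightarrow\ \pi_j(e)\in Z_{j-1},\qquad \forall j>k,\ \forall e\in D_j.$$
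A path *lies in $Z$* if all its states do. A $(k,M)$-path that ends in $Z_M$ automatically lies in $Z$.

A *tube* about a $(k,\infty)$-path $v$ is a sequence $U=(U_j)_{j>k}$ of open sets with $v_j\in U_j\subseteq D_j$. We write $R_M(U)$ for the set of final states of the $(k,M)$-paths whose arcs belong to the $U_j$.

**Eventual Openness.** The subsystem $Z$ is *eventually open* if, for each $(k,\infty)$-path $v$ lying in $Z$, each tube $U$ about $v$ and each $N>k$, there are $M>N$ and $\eta>0$ such that:

$(*)$ every $(N,M)$-path $w$ lying in $Z$, with $\rho_j(w_j,v_j)<\eta$ for $N<j\le M$, ends in $R_M(U)$.

The *system* is eventually open if $(S_j)_{j\ge0}$ is. These conditions do not involve the costs.

**3.2 Lemma.**

(i) *If $R_M(U)\cap Z_M$ is a neighborhood of $s_M(v)$ in $Z_M$, then $(*)$ holds for some $\eta>0$.*

(ii) *Suppose that for each $x\in X$ there are infinitely many $M$ for which $\sigma_M$ maps neighborhoods of $(x_1,\ldots,x_M)$ to neighborhoods of $s_M(x)$. Then the system is eventually open. In particular, this is so if $\sigma_M$ is open for infinitely many $M$.*

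(iii) *If $f_j$ is open for all $j>k$, then $(S_j)_{j\ge k}$ is eventually open.*

*Proof.* Part (i) follows from the continuity of $f_M$, and (ii) follows from (i). For (iii), put $R_k(U)=S_k$. Then
$$R_j(U)=f_j\big(U_j\cap\pi_j^{-1}(R_{j-1}(U))\big)$$
is open by induction, and (i) applies. □

The next lemma shows that an improvement of a limit path can be transferred to the paths approaching it.

**3.3 Lemma.** *Let $Z$ be an eventually open subsystem from period $k$. Let $w^n$ be $(k,M_n)$-paths lying in $Z$, with $M_n$ finite, $M_n\to\infty$, and $w^n_j\to w_j$ for each $j>k$. Let $v$ be a $(k,\infty)$-path with $v_j=w_j$ for $j>N$, where $N>k$, and put $\Delta=C_{k,N}(v)-C_{k,N}(w)$. Fix $\epsilon>0$ and an open neighborhood $B$ of $s_k(v)$. Then, for all large $n$, there is a $(k,M_n)$-path $v^n$ that starts in $B$, ends where $w^n$ ends, and satisfies*
$$C_{k,M_n}(v^n)\le C_{k,M_n}(w^n)+\Delta+\epsilon.$$

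*Proof.* The path $w$ lies in $Z$ because the $Z_j$ are closed. Hence so does $v$, by the definition of a subsystem. Let
$$U_j=\{e\in D_j: c_j(e)<c_j(v_j)+2^{-j-1}\epsilon\},$$
and intersect $U_{k+1}$ with $\pi_{k+1}^{-1}(B)$. Choose $M>N$ and $\eta$ as in $(*)$.

For large $n$ we have $M_n\ge M$, and $(*)$ applies to the part of $w^n$ in periods $N+1,\ldots,M$. Thus $s_M(w^n)\in R_M(U)$. Let $v^n$ reach this state within the tube and follow $w^n$ afterwards. Then
$$C_{k,M_n}(v^n)-C_{k,M_n}(w^n)\le C_{k,M}(v)+\epsilon/2-C_{k,M}(w^n),$$
and the right side tends to $\Delta+\epsilon/2$. □

To prove necessity we must construct costs. We use the following variant of the classical insertion theorem for semi-continuous functions [11].

**3.4 Lemma.** *Let $A$ be a non-empty closed subset of a compact metric space $D$. Let $g:D\to\mathbb R$ be bounded and upper semi-continuous at each point of $A$, with $g|_A$ continuous. Then there is a continuous $c:D\to\mathbb R$ with $c\ge g$ on $D$ and $c=g$ on $A$.*

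*Proof.* By Tietze's theorem, extend $g|_A$ to a continuous function $h$ on $D$. Put
$$\omega(r)=\sup\{(g(e)-h(e))^+:\operatorname{dist}(e,A)\le r\}.$$
This function is bounded and non-decreasing. By compactness and upper semi-continuity on $A$, it tends to $0$ as $r\downarrow0$. Let $\tilde\omega(0)=0$, and let $\tilde\omega(r)=r^{-1}\int_r^{2r}\omega$ for $r>0$. Then $\tilde\omega$ is continuous and $\tilde\omega\ge\omega$. Take $c=h+\tilde\omega(\operatorname{dist}(\cdot,A))$. □

Call the system *non-collapsing* if $\sigma_j^{-1}(s)$ has empty interior in $F_j$ for every $j$ and every non-isolated $s\in S_j$. We write $X^e_\infty=X^e$.

**3.5 Lemma.** *Suppose the system is not eventually open. Then there are non-negative continuous costs, horizons $m_n\to\infty$, and strategies $x^n\in X^e_{m_n}$ converging to a strategy that is not efficient. If the system is non-collapsing, we may take $m_n=\infty$ for all $n$.*

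*Proof.* Fix $y\in X$, a tube $U$ about $y$, and $N\ge1$ for which $(*)$ fails for all $M>N$ and $\eta>0$.

*Step 1: strategies that approach $y$ but cannot be reached from near it.* Choose a tube $V$ about $y$ with $\overline{V_j}\subseteq U_j$. Let $T_M$ be the set of final states of the $(0,M)$-paths with arcs in the $\overline{V_j}$. It is compact and contained in $R_M(U)$.

For $n>N$, let $O_n$ consist of the $x\in F_n$ with $\sigma_n(x)\notin T_n$ and
$$x_j\in V_j,\qquad \rho_j(x_j,y_j)<1/n,\qquad \forall N<j\le n.$$
This set is open. It is non-empty because $(*)$ fails and paths extend backward. Each $x\in O_n$ satisfies
$$s_j(x)\notin T_j,\qquad\forall N\le j\le n.\tag{1}$$
Indeed, we could otherwise reach $s_j(x)$ within the closed tube and then follow $x$, giving $\sigma_n(x)\in T_n$.

Let $x^n\in X$ extend an element of $O_n$, and put $m_n=n$. Since $s_j(y)\in T_j$, we have
$$x_j^n\to y_j\quad(j>N),\qquad s_j(x^n)\ne s_j(y)\quad(N\le j\le m_n).\tag{2}$$
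In particular, $s_j(y)$ is not isolated for any $j\ge N$.

If the system is non-collapsing, we can choose the extension so that (2) holds with $m_n=\infty$. Start with $G_n=O_n$. Given a non-empty open set $G_{j-1}\subseteq F_{j-1}$, its extensions in $F_j$ that do not end at $s_j(y)$ form a non-empty open set. Choose a non-empty open set $G_j$ whose closure lies in that set. By compactness, some $x^n\in X$ has $(x^n_1,\ldots,x_j^n)\in\overline{G_j}$ for all $j>n$, and this strategy is as required.

The non-empty compact subsets of $X$ form a compact space in the Hausdorff metric. Passing to a diagonal subsequence, we may assume that $E_M(x^n)\to L_M$ for each $M\ge N$. The sets $L_M$ are non-empty and increasing, and $L_M\subseteq E_M(y)$ by (2). Put $L=\bigcup_M L_M$.

No $z\in L$ has all its arcs in the tube $V$. Indeed, if such a $z$ belonged to $L_M$, we could choose $z^n\in E_M(x^n)$ converging to $z$. For large $n$, the first $M$ arcs of $z^n$ would lie in $V$. Then $s_M(x^n)=s_M(z^n)\in T_M$, contrary to (1).

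*Step 2: preliminary costs that separate $y$ from $L$.* For a tube $W$ about $y$, let
$$\nu_W(z)=\#\{j:z_j\notin W_j\},\qquad \mu(W)=\min_{z\in L}\nu_W(z).$$
We have $\mu(W)\le N$, since $\emptyset\neq L_N\subseteq E_N(y)$, and $\mu(V)\ge1$ by Step 1. Hence some tube $W$ maximizes $\mu$. Denote the maximum by $m\ge1$.

Choose a tube $W'$ about $y$ with $\overline{W'_j}\subseteq W_j$. Choose continuous functions $\phi_j:D_j\to[0,1]$ equal to $0$ on $W_j'$ and to $1$ outside $W_j$. The function $\Phi(z)=\sum_j\phi_j(z_j)$ satisfies $\nu_W\le\Phi\le\nu_{W'}$. Since $\mu(W')\le m=\mu(W)$, we obtain
$$\min_{z\in L}\Phi(z)=m,\qquad \Phi(y)=0,\tag{3}$$
and the minimum is attained, say at $z^*\in L_K$ with $K\ge N$.

Set $c_j=\phi_j$ for $j\le K$. Replace each $x^n$ by a minimizer of $C_K$ over $E_K(x^n)$, so that $x^n\in X_K^e$. This changes neither the arcs after period $K$, nor $s_j(x^n)$ and $E_j(x^n)$ for $j\ge K$. Passing to a subsequence, we may assume that $x^n\to x\in L_K$.

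Comparing $x^n$ with elements of $E_K(x^n)$ that converge to $z^*$ gives $C_K(x)\le C_K(z^*)=m$. On the other hand, $C_K(x)=\Phi(x)\ge m$. Thus
$$C_K(x)=m>0=C_K(y),\qquad y\in E_K(x).$$
Consequently $x$ is not efficient, whatever the later costs may be.

*Step 3: later costs that keep the $x^n$ efficient.* For $j>K$ we construct, by induction, continuous functions $c_j\ge\phi_j$ such that $c_j(y_j)=0$ and $x^n\in X_j^e$ whenever $m_n\ge j$.

Suppose this has been done through period $j-1$, and consider only the indices $n$ with $m_n\ge j$. These are all but finitely many indices, and for them
$$Q_{j-1}(s_{j-1}(x^n))=C_{j-1}(x^n)\longrightarrow C_{j-1}(x)=m.$$
Put $t_n=s_j(x^n)$ and $t=s_j(y)$. By (2), $t_n\to t$ and $t_n\ne t$. Each value $t_n$ therefore occurs finitely often and is isolated in $\{t,t_1,t_2,\ldots\}$. Define
$$\gamma_n=\max\{C_{j-1}(x^l)+\phi_j(x_j^l): t_l=t_n\}.$$
The least index $l$ with $t_l=t_n$ tends to infinity with $n$, so $\gamma_n\to m$. Define a bounded function on $D_j$ by
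$$g(e)=\begin{cases}\max\{\phi_j(e),\ \gamma_n-Q_{j-1}(\pi_j(e))\},& f_j(e)=t_n\text{ for some }n,\\ \phi_j(e),&\text{otherwise.}\end{cases}$$
Let $A$ be the compact set consisting of $y_j$ and the arcs $x_j^n$. We have
$$g(y_j)=0,\qquad g(x_j^n)=\gamma_n-C_{j-1}(x^n)\to0,$$
so $g|_A$ is continuous.

We check that $g$ is upper semi-continuous at the points of $A$. Near $x_j^n$, it is bounded above by $\max\{\phi_j,\gamma_n-Q_{j-1}\circ\pi_j\}$, with equality at $x_j^n$. This bound is upper semi-continuous by Lemma 2.1.

Now suppose that $e^r\to y_j$ and $g(e^r)\ge\epsilon>0$. Since $\phi_j(e^r)\to0$, for large $r$ there are indices $n_r$ with
$$f_j(e^r)=t_{n_r},\qquad Q_{j-1}(\pi_j(e^r))\le\gamma_{n_r}-\epsilon.$$
As $t_{n_r}\to t$, we have $n_r\to\infty$. Let $z^r\in E_j(x^{n_r})$ reach $\pi_j(e^r)$ at least cost and then use the arc $e^r$. Any cluster point $z$ of the $z^r$ belongs to $L_j$, agrees with $y$ from period $j$ on, and satisfies $C_{j-1}(z)\le m-\epsilon$. Hence
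$$\Phi(z)=\sum_{i<j}\phi_i(z_i)\le C_{j-1}(z)\le m-\epsilon,$$
contradicting (3). So $g$ is also upper semi-continuous at $y_j$.

Lemma 3.4 provides a continuous $c_j\ge g\ge\phi_j$ that agrees with $g$ on $A$. In particular, $c_j(y_j)=0$. For every arc $e$ ending at $t_n$,
$$C_j(x^n)=\gamma_n\le Q_{j-1}(\pi_j(e))+c_j(e).$$
Thus $x^n\in X_j^e$ by Lemma 2.1. This completes the induction, and we conclude that $x^n\in X^e_{m_n}$ and $x^n\to x\notin X^e$. □

We can now give the first of our two main theorems. By Lemma 3.2(ii), it contains [9, Theorem 3.5]. Section 4 shows that the extension is strict.

**3.6 Theorem.** *The following are equivalent.*

(a) *The system is eventually open.*

(b) *For all continuous costs, every cluster point of every sequence $x^n\in X^e_{M_n}$ with $M_n\to\infty$ is efficient.*

(c) *For all continuous costs, $X^e$ is non-empty and compact, and*
$$\lim_{N\to\infty}\ \sup_{x\in X_N^e}\operatorname{dist}(x,X^e)=0.$$

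*If the system is non-collapsing, they are also equivalent to each of the following.*

(d) *For all continuous costs, $X^e$ is non-empty and compact.*

(e) *For all continuous costs, $X^e$ is closed.*

*Proof.* Assume (a). Let $x^n\in X^e_{M_n}$ converge to $x$, where $M_n\to\infty$. Since the sets $X_N^e$ decrease, we may take each $M_n$ finite. Let $y\in E_N(x)$ and $\epsilon>0$. Apply Lemma 3.3 with $k=0$, $w=x$ and $v=y$. For large $n$, it gives a path to $s_{M_n}(x^n)$ of cost at most
$$C_{M_n}(x^n)+C_N(y)-C_N(x)+\epsilon.$$
Since $x^n\in X^e_{M_n}$, we get $C_N(y)-C_N(x)+\epsilon\ge0$. As $\epsilon$, $y$ and $N$ are arbitrary, $x$ is efficient. This proves (b).

Assume (b). Then $X^e$ is non-empty, because the $X_N^e$ are non-empty and $X$ is compact. It is closed, because $X^e\subseteq X_N^e$ for all $N$. If the limit in (c) failed, some sequence as in (b) would stay a fixed distance from $X^e$, and its cluster points would contradict (b). Thus (c) holds.

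Clearly (c) implies both (b) and (d), and (d) implies (e). By Lemma 3.5, (b) implies (a). By the same lemma, (e) implies (a) when the system is non-collapsing. □

Since $X^e\subseteq X_N^e$, the limit in (c) is Hausdorff convergence. Eventual openness is therefore the exact requirement for forward dynamic programming to converge to the efficient set under all continuous costs.

Our second main theorem gives existence under a weaker hypothesis. Starting in period $k$ introduces the cost $Q_k$, which may be discontinuous, so limits of finite horizon efficient strategies need no longer be efficient. We instead choose the state in period $k$ using a limit of normalized costs-to-go. This adapts the idea of a Busemann function [1], with the limit taken as a lower epi-limit [6].

**3.7 Theorem.** *Suppose that, for some $k\ge0$, there is an eventually open subsystem $Z$ from period $k$. Then, for all continuous costs, there is an efficient strategy $x$ with $s_j(x)\in Z_j$ for all $j\ge k$. The same holds if $c_1,\ldots,c_k$ are only real-valued and lower semi-continuous.*

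*Proof.* Under either assumption on the costs, the minimum defining $Q_k$ is attained and $Q_k$ is lower semi-continuous, by the argument of Lemma 2.1.

For $n>k$, choose $t_n\in Z_n$. For $s\in S_k$, let $V_n(s)$ be the least cost of a $(k,n)$-path from $s$ to $t_n$, with $V_n(s)=\infty$ if there is none. By compactness, $V_n$ attains a finite minimum. Put
$$H_n=V_n-\min V_n,\qquad h(s)=\sup_{\delta>0}\ \liminf_{n\to\infty}\ \inf_{B(s,\delta)}H_n,$$
where $B(s,\delta)$ is the open ball in $S_k$. The function $h:S_k\to[0,\infty]$ is lower semi-continuous, and it vanishes at any cluster point of minimizers of the $H_n$. Hence $Q_k+h$ attains a finite minimum at some $s^*\in S_k$.

By the definition of $h$, there are $n_r\to\infty$ and $s^r\to s^*$ with
$$H_{n_r}(s^r)<h(s^*)+1/r.$$
Let $w^r$ be a least-cost $(k,n_r)$-path from $s^r$ to $t_{n_r}$. It lies in $Z$. Passing to a subsequence, we may assume that the $w^r$ converge, arc by arc, to a $(k,\infty)$-path $w$ that starts at $s^*$ and lies in $Z$. Let $x\in X$ reach $s^*$ at cost $Q_k(s^*)$ and then follow $w$.

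Take $N>k$ and $y\in E_N(x)$. Put $s'=s_k(y)$ and $\Delta=C_{k,N}(y)-C_{k,N}(x)$. Apply Lemma 3.3, with $v$ the part of $y$ after period $k$. For any $\delta,\epsilon>0$ and all large $r$, it gives
$$\inf_{B(s',\delta)}H_{n_r}\le H_{n_r}(s^r)+\Delta+\epsilon.$$
Therefore $h(s')\le h(s^*)+\Delta$. It follows that
$$C_N(y)-C_N(x)\ \ge\ Q_k(s')-Q_k(s^*)+\Delta\ \ge\ (Q_k+h)(s')-(Q_k+h)(s^*)\ \ge\ 0.$$
Thus $x\in X_N^e$ for all $N>k$, and $x$ is efficient. □

The following consequence strengthens [9, Theorem 3.7], which requires every $f_j$ to be open and the feasible action sets to be independent of the state.

**3.8 Corollary.** *If $f_j$ is open for all sufficiently large $j$, then efficient strategies exist for all continuous costs. If every $f_j$ is open, then statement (c) of Theorem 3.6 holds.*

*Proof.* Combine Lemma 3.2(iii) with Theorems 3.7 and 3.6. □

## 4. Application to Production Planning

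The production model of [9, Section 4] has unlimited capacity and requires all demand to be met. Here capacity is limited and unmet demand is lost. Suppose that:

- the initial inventory is $s_0=0$;
- demand in period $j$ is $d_j>0$;
- production $q_j$ lies in $[0,a_j]$, where $\inf_j a_j>0$;
- inventory ending period $j$ may not exceed $b_j>0$;
- $b_{j-1}\le b_j+d_j$ for $j\ge2$, so that producing nothing is always feasible.

An arc is a pair $(s,q)$ with $s\in S_{j-1}$, $0\le q\le a_j$ and $s+q-d_j\le b_j$. Its ending inventory and lost sales are
$$f_j(s,q)=(s+q-d_j)^+,\qquad \ell_j(s,q)=(d_j-s-q)^+.$$
The state spaces are $S_j=[0,r_j]$, where
$$r_0=0,\qquad r_j=\min\{b_j,\ (r_{j-1}+a_j-d_j)^+\}.$$

The strategies that produce less than demand in each of the first $j$ periods form a non-empty open subset of $F_j$, and all of them end at $0$. Thus $\sigma_j$ is not open whenever $r_j>0$.

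Given a period $i\ge1$, put
$$p_j=\sum_{l=i+1}^j(a_l-d_l),\qquad \theta_j=r_j-p_j,\qquad\forall j\ge i.$$
Call $i$ *critical* if $p_j\ge0$ and $\theta_j>0$ for all $j\ge i$. In this case, $p_j$ is the inventory obtained by producing at capacity from zero stock at the end of period $i$, and
$$\theta_j=\min\{\theta_{j-1},\ b_j-p_j\},\qquad\forall j>i.\tag{4}$$
Call $i$ *tight* if it is critical, $p_j=0$ for infinitely many $j$, and $\theta_j\to0$.

**4.1 Theorem.** *The production system is eventually open if and only if no period is critical.*

*Proof.* Suppose $i$ is critical. Let $y$ produce nothing through period $i$ and at capacity afterwards. Then $y$ loses sales in period $i$, and $s_j(y)=p_j$ for $j\ge i$. Take $U_i=\{\ell_i>0\}$ and $U_j=D_j$ for $j\ne i$. Every path in this tube has $s_i=0$, so $R_M(U)\subseteq[0,p_M]$ for $M>i$.

For $0<\epsilon<\theta_M$, producing at capacity from $s_i=\epsilon$ gives a feasible $(i,M)$-path ending at $p_M+\epsilon$. As $\epsilon\to0$, its arcs approach those of $y$. Thus $(*)$ fails for $N=i$ and all $M$ and $\eta$.

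Conversely, suppose no period is critical. Fix $y\in X$, with arcs $y_j=(s_{j-1},q_j)$, a tube $U$ about $y$, and $N\ge1$.

First observe that, for every $M$, the set $R_M(U)$ contains all states slightly below $s_M$. There is nothing to prove if $s_M=0$. Otherwise, let $l\le M$ be the last period with $q_l>0$. Then $s_l\ge\cdots\ge s_M>0$, and a small reduction of $q_l$ lowers all these states by the same amount.

If $y$ loses sales in a period $M>N$, then all arcs near $y_M$ end at $0=s_M\in R_M(U)$, and $(*)$ holds. If $s_M=r_M$ for some $M>N$, then $(*)$ holds by the observation and Lemma 3.2(i). We may therefore assume that, for all $j>N$, no sales are lost and $s_j<r_j$. It remains to find $M>N$ for which $R_M(U)$ contains all states slightly above $s_M$.

If $q_M<a_M$ for some $M>N$, it suffices to increase $q_M$. Otherwise, let $i\le N$ be the last period in which $y$ loses sales or produces below capacity, with $i=0$ if there is none. For $j>i$ we have $s_j=s_{j-1}+a_j-d_j$. An equality $s_j=r_j$ with $j\ge i$ would then persist in all later periods, contrary to our assumption. Hence $s_j<r_j$ for all $j\ge i$, and in particular $i\ge1$.

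If sales were lost in period $i$, then $s_j=p_j$ for all $j\ge i$, and $i$ would be critical. So no sales are lost in period $i$, and $q_i<a_i$. A small increase of $q_i$ raises $s_i,\ldots,s_{N+1}$ by the same amount, and it is feasible because $s_j<r_j\le b_j$. Thus $M=N+1$ will do. □

**4.2 Theorem.** *For the production system, the following are equivalent.*

(a) *No period is tight.*

(b) *Some subsystem is eventually open.*

(c) *An efficient strategy exists for all continuous costs.*

*If some period is tight, existence fails even for suitable continuous, concave, non-decreasing production costs together with non-negative linear holding and lost sales costs.*

*Proof.* Assume (a). If no period is critical, (b) follows from Theorem 4.1. Otherwise, let $i$ be critical and put $\theta=\lim_j\theta_j\ge0$, which exists by (4). Since $i$ is not tight, there is $k\ge i$ with $p_j+\theta>0$ for all $j\ge k$. Define
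$$Z_j=[p_j+\theta,\ r_j],\qquad\forall j\ge k.$$
If $j>k$ and $f_j(s,q)\in Z_j$, then $f_j(s,q)>0$, so
$$s=f_j(s,q)-q+d_j\ge p_j+\theta-a_j+d_j=p_{j-1}+\theta.$$
Thus $Z$ is a subsystem.

No sales are lost on paths lying in $Z$. The $(k,M)$-paths lying in $Z$ therefore form a convex set, which the final state maps affinely onto the interval $Z_M$. Let $v$ lie in $Z$, and let $U$ be a tube about $v$. Take convex combinations of the part of $v$ through period $M$ with paths ending at the two endpoints of $Z_M$. When the weight on $v$ is close to $1$, these remain in $U$. Hence $R_M(U)\cap Z_M$ is a neighborhood of $s_M(v)$ in $Z_M$, and Lemma 3.2(i) gives (b).

Theorem 3.7 shows that (b) implies (c).

Finally, suppose $i$ is tight. Every later period $j$ with $p_j=0$ is also tight, with the same sequences $p$ and $\theta$ from then on. We may therefore assume that $\theta_i<\frac12\inf_j a_j$. Let $J=\{j>i:p_j=0\}$, and define
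$$c_i=f_i,\qquad c_j(s,q)=\lambda_j\big(\min\{2q,a_j\}+\ell_j(s,q)\big)\quad(j\in J),$$
with zero cost in all other periods. Choose the $\lambda_j>0$ successively so that
$$\lambda_j\theta_{j-1}>\max_{F_{j-1}}C_{j-1}.$$
These costs have the stated form, since $c_i$ is a linear charge on ending inventory.

Let $x\in X$ have arcs $(s_{j-1},q_j)$, and put $u_j=s_j-p_j$ for $j\ge i$. Then
$$u_j\le\theta_j,\qquad u_j=\max\{u_{j-1}-(a_j-q_j),\ -p_j\}\quad(j>i).$$
In particular, once $u_j\le0$, this remains so. There are two cases.

*Case 1: $u_j>0$ for all $j\ge i$.* No sales are lost after period $i$, and $a_j-q_j<u_{j-1}\le\theta_i<a_j/2$. So $x$ pays exactly $\lambda_ja_j$ in each period $j\in J$. Since $u_j\to0$, there is $M>i$ with $u_M<u_i=s_i$.

Consider a strategy that ends period $i$ with inventory $u_M$ and then produces at capacity through period $M$. It is feasible, because its states satisfy $0<p_j+u_M\le s_j$ for $i\le j\le M$, and it ends at $s_M$. It costs less than $x$ in period $i$ and the same in every other period through $M$. Hence $x$ is not efficient.

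*Case 2: $u_{j-1}\le0$ for some $j\in J$.* Then $s_j=0$ and $s_{j-1}\le p_{j-1}=d_j-a_j$. The lost sales in period $j$ are at least $a_j-q_j$, and $\min\{2q_j,a_j\}\ge q_j$. Therefore $C_j(x)\ge\lambda_ja_j$.

Consider a strategy that reaches $r_{j-1}=d_j-a_j+\theta_{j-1}$ and produces nothing in period $j$. It loses $a_j-\theta_{j-1}>0$ units of sales, so it also ends at $0$. Its cost is at most
$$\max_{F_{j-1}}C_{j-1}+\lambda_j(a_j-\theta_{j-1})<\lambda_ja_j.$$
Again $x$ is not efficient.

Thus $X^e=\emptyset$. This proves the last assertion, and also that (c) implies (a). □

**4.3 Corollary.** *In the production model above, suppose the data $a_j,b_j,d_j$ are all integers, or are periodic in $j$. Then an efficient strategy exists for all continuous costs.*

*Proof.* Suppose $i$ is tight. With integer data, each $\theta_j$ is a positive integer. With periodic data, the conditions that $p_j\ge0$ and that $p_j=0$ infinitely often force $p_j$ to be periodic. Then $\theta_j$ takes only finitely many positive values, by (4). Both conclusions contradict $\theta_j\to0$. □

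Three instances with $d_j=1$ and $a_1=2$ illustrate the results. In each of them $r_j>0$ for all $j\ge1$, so no $\sigma_j$ is open and [9, Theorem 3.5] does not apply.

- If $a_j=2$ and $b_j=1$ for all $j$, no period is critical. Existence, compactness and convergence hold for all continuous costs.
- If $a_j=1$ for $j\ge2$ and $b_j=1$ for all $j$, period 1 is critical but no period is tight. Efficient strategies exist for all continuous costs. For some costs, however, a limit of finite horizon efficient strategies is not efficient.
- If $a_j=1$ for $j\ge2$ and $b_j=1/j$ for all $j$, period 1 is tight. For some continuous costs, no efficient strategy exists.
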